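# Convexifying the set of operators of bounded rank for induced norms: a trichotomy for Banach lattices and the rigidity of Fazel's formula

Claude

*Autonomous unpublished manuscript*

**Abstract** For the spectral norm, the convex hull of the contractions of rank at most $k$ is the unit ball intersected with the nuclear ball of radius $k$. We study this description for other induced norms. Between infinite-dimensional real Banach lattices, it holds up to a factor independent of $k$ in exactly three cases: both spaces are AL-spaces up to renorming, both are AM-spaces up to renorming, or both are weak Hilbert spaces. Between arbitrary infinite-dimensional real Banach spaces, one of which has nontrivial type, it holds if and only if both are weak Hilbert spaces. The same classification governs the quasiconvex and convex hulls of the rank function. Finally, between real normed spaces of finite dimensions at least three, Fazel's formula for the convex hull of the rank is exact only when both norms are Euclidean.

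**Keywords** Rank · Induced norm · Nuclear norm · Convex and quasiconvex hulls · Weak Hilbert space · Banach lattice

## 1 Introduction

The usual reason for replacing the rank by the nuclear norm is that nothing better is available among convex functions on the spectral ball. Many problems come with a different bound on the unknown matrix, for example on its column sums or on its action between two $\ell_p$ spaces. Every induced norm has its own nuclear norm, so one may ask whether the justification survives. We begin with the notation; all spaces are real.

- For Banach spaces $E,F$, a tensor $T\in E\otimes F$ is identified with a finite-rank operator $E^*\to F$. We write $\|T\|$ for its operator norm and
$$\nu(T):=\inf\Big\{\sum_i\|x_i\|\,\|y_i\| \ \Big|\ T=\sum_i x_i\otimes y_i\ \text{(finite sum)}\Big\}$$
for its nuclear norm. Finite-rank operators $X\to Y$ correspond to $E=X^*$, $F=Y$. The advantage of tensors is that $E$ and $F$ play symmetric roles.
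- The $\nu$-continuous linear forms are the bounded bilinear forms $U$ on $E\times F$, with $\langle U,x\otimes y\rangle=U(x,y)$.
- For a matrix $M$, the singular values are $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$. The spectral, Frobenius and trace norms are $\|M\|_{sp}$, $\|M\|_{Fr}$, $\|M\|_{tr}$. The canonical basis of $\mathbb R^m$ is $(\delta_i)$.
- For an integer $k\geq 0$,
$$S_k:=\{T\mid \|T\|\le1,\ \operatorname{rank}T\le k\},\qquad R_k:=\{T\mid \|T\|\le1,\ \nu(T)\le k\}.$$
- For $r>0$, $\operatorname{rank}_r(T)$ equals $\operatorname{rank}T$ if $\|T\|\le r$, and $+\infty$ otherwise.

An Auerbach basis of the range of $T$ shows that $\nu(T)\le\|T\|\operatorname{rank}T$. Hence we always have $\operatorname{co}S_k\subset R_k$ and $\operatorname{co}(\operatorname{rank}_1)\ge\nu$. For Euclidean spaces both relations are equalities:
$$\operatorname{co}S_k=R_k, \tag{1}$$
$$\operatorname{co}(\operatorname{rank}_1)(T)=\nu(T)\quad\text{whenever }\|T\|\le1. \tag{2}$$
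Formula (1) is due to Hiriart-Urruty and Le [10], and formula (2) to Fazel [4].

In the first remark following their theorem, Hiriart-Urruty and Le attribute (1) to the particular pair of norms involved. For other norms they propose to use the equivalence with the spectral norm, which in general loses a factor growing with the dimension. Later work covers unitarily invariant norms [7], where the singular value decomposition is still available. For the entrywise norm, the max-norm is the customary surrogate of the rank [6]. We know of no earlier classification of the induced norms that obey (1) or (2).

Theorem 1 classifies the pairs of infinite-dimensional spaces for which (1) holds up to a constant factor. It assumes that both spaces are lattices, or that one of them contains uniformly complemented Euclidean subspaces of all dimensions. For matrices, it implies that among permutation- and sign-invariant norms on finite sequences, only those equivalent to $\ell_1$, $\ell_2$ or $\ell_\infty$ qualify, with the same exponent on both sides. Theorem 2 transfers the classification to the two hulls of the rank function. Theorem 3 concerns arbitrary norms in finite dimensions at least three, and shows that the exact formula (2) characterizes Euclidean spaces.

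The exponents $1,2,\infty$ recall the theorem of Lindenstrauss, Pełczyński and Zippin on unique unconditional bases [14, 16], and our use of Hadamard matrices is inspired by that circle of ideas. Our determinant estimates follow the methods of Pisier's theory of weak Hilbert spaces [19, 20].

## 2 The main result

### 2.1 Weak Hilbert spaces and lattices: a digest

We say that $F$ *contains complemented $\ell_p^n$'s* if there is $\lambda$ such that, for every $n$, some operators $u:\ell_p^n\to F$ and $v:F\to\ell_p^n$ satisfy $vu=\mathrm{id}$ and $\|u\|\|v\|\le\lambda$. Set
$$\Gamma_n(F):=\sup\big\{|\det(y_a^*(y_b))_{a,b\le n}|^{1/n}\ \big|\ \|y_a^*\|\le 1,\ \|y_b\|\le1\big\},\qquad \Gamma(F):=\sup_n\Gamma_n(F).$$
Each $\Gamma_n(F)$ is finite. The space $F$ is a *weak Hilbert space* when $\Gamma(F)<\infty$; this is one of Pisier's equivalent definitions.

A Banach lattice is called an *L-lattice* if $\sum\|y_i\|\le K\|\sum y_i\|$ for some $K$ and all finite disjoint families. It is an *M-lattice* if $\|\sum y_i\|\le K\max\|y_i\|$ for some $K$ and all such families.

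We shall use the following published results.

**(F1)** [19, 20] Weak Hilbert spaces are reflexive, and $F$ is one if and only if $F^*$ is. The infinite-dimensional ones contain complemented $\ell_2^n$'s. A symmetric basis of a weak Hilbert space is equivalent to the canonical basis of $\ell_2$.

**(F2)** (Johnson and Pisier [11]) For a weak Hilbert space there is $L\ge2$ with the following property. Given a subspace of finite dimension $d$, some operator on the whole space, of norm at most $L$ and rank at most $Ld$, is the identity on that subspace.

**(F3)** [14, 15] L-lattices and M-lattices are the AL-spaces and the AM-spaces, up to an equivalent lattice norm. A lattice belongs to one class if and only if its dual belongs to the other. In an AL-space (an AM-space), every finite set lies in a subspace 2-isomorphic to some $\ell_1^n$ (some $\ell_\infty^n$). If infinite-dimensional, such a space contains complemented $\ell_1^n$'s (complemented $\ell_\infty^n$'s).

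**(F4)** [12, 17, 22] An infinite-dimensional space of nontrivial type, for instance a uniformly convex one, contains complemented $\ell_2^n$'s. An infinite-dimensional Banach lattice contains complemented $\ell_p^n$'s for some $p\in\{1,2,\infty\}$. A space that does not contain complemented $\ell_\infty^n$'s has finite cotype.

**(F5)** (Grothendieck, see [21]) If $\sum\varepsilon_i\eta_jM_{ij}\le1$ for all signs $\varepsilon_i,\eta_j$, then $M_{ij}=a_iW_{ij}b_j$ with Euclidean unit vectors $a,b$ and $\|W\|_{sp}\le2$.

In (F5) we may delete the rows and columns where $a_i=0$ or $b_j=0$, so that $\operatorname{rank}W=\operatorname{rank}M$. The Cauchy–Schwarz inequality then gives
$$\sum_{i,j}|M_{ij}|\le\|W\|_{Fr}\le2\sqrt{\operatorname{rank}M}. \tag{3}$$

### 2.2 The classification

Call a seminorm $N$ on $E\otimes F$ *admissible* if $N(S)\le\|S\|\sqrt{\operatorname{rank}S}$ for all $S$. In the Euclidean case, the Frobenius norm is an example.

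**Theorem 1** *Let $E,F$ be infinite-dimensional Banach spaces. Assume that both are Banach lattices, or that one of them contains complemented $\ell_2^n$'s. The following assertions are equivalent.*

*(a) There is $C$ such that $\operatorname{co}S_k\subset R_k\subset C\operatorname{co}S_k$ for all $k\geq 1$.*

*(b) There is $w$ such that, for every admissible seminorm $N$ and every $T$,*
$$N(T)\le w\sqrt{\|T\|\,\nu(T)}. \tag{4}$$

*(c) Either $E$ and $F$ are both weak Hilbert spaces, or one is an L-lattice and the other an M-lattice.*

*If one of the spaces contains complemented $\ell_2^n$'s, these assertions hold if and only if both are weak Hilbert spaces.*

For operators $X\to Y$ between infinite-dimensional Banach lattices, (c) says that $X$ and $Y$ are both L-lattices, both M-lattices, or both weak Hilbert spaces.

One lemma serves in both directions of the proof.

**Lemma 1** *Let $A:\ell_2^m\to F$ satisfy $\|A\delta_l\|\le1$ for all $l$, and let $1\le i\le m$. There is an orthogonal projection $P$ of corank less than $i$ such that*
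$$\|AP\|\le\Gamma_i(F)\sqrt{em/i}.$$

*Proof* Let $\alpha$ be the right-hand side, and suppose that no such $P$ exists. Since $\|AP\|=\|PA^*\|$, we can choose unit functionals $y_1^*,\dots,y_i^*$ successively, so that each $A^*y_b^*$ is at distance greater than $\alpha$ from the span of the preceding ones. The Gram determinant of these $i$ vectors then exceeds $\alpha^{2i}$. By the Cauchy–Binet formula, it equals
$$\sum_{|I|=i}\det\big(y_b^*(A\delta_l)\big)_{b\le i,\,l\in I}^2\le\binom mi\Gamma_i(F)^{2i}\le\alpha^{2i},$$
a contradiction. □

*Proof of Theorem 1.*

**First implication: (c) ⇒ (a)**

*The case of an M-lattice and an L-lattice.* Take first $E=\ell_\infty^n$ and $F=\ell_1^m$. A tensor is then a matrix acting from $\ell_1^n$ to $\ell_1^m$. With $c_j:=\sum_i|T_{ij}|$ and $a_i:=\max_j|T_{ij}|$, we have $\|T\|=\max_j c_j$ and $\nu(T)=\sum_i a_i$.

Let $T\in R_k$. We use rejection sampling, as is done for the simulation of channels in [2]. Make $k$ independent draws. Each draw gives the row index $i$ with probability $a_i/k$, and gives nothing with the remaining probability. Column $j$ accepts a draw of $i$ with probability $|T_{ij}|/a_i$. Let the $j$th column of $S$ be $\operatorname{sign}(T_{ij})\delta_i$, where $i$ is the first index it accepts, and let it be zero if it accepts none.

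The random matrix $S$ has at most $k$ nonzero rows, so $S\in S_k$. For $c_j>0$,
$$\mathbb E\,S_{ij}=\beta_jT_{ij},\qquad \beta_j=\frac{1-(1-c_j/k)^k}{c_j}\ge1-\frac1e,$$
because the numerator is a concave function of $c_j\in[0,1]$ vanishing at $0$. Multiplying column $j$ by $(1-1/e)/\beta_j\le1$ keeps $S$ in $S_k$. Thus
$$R_k\subset\frac e{e-1}\operatorname{co}S_k. \tag{5}$$

For general lattices, take a representation of $T$ that nearly attains $\nu(T)$. By (F3), its vectors lie in subspaces uniformly isomorphic to some $\ell_\infty^n$ and some $\ell_1^m$. The operator norm of a tensor is unchanged when one passes to subspaces, so (a) follows from (5).

*The case of two weak Hilbert spaces.* Fix $k\ge1$ and a bounded bilinear form $U$, and set
$$\mu:=\sup_{S\in S_k}\langle U,S\rangle,\qquad K:=9e^3\,\Gamma(E)\Gamma(F).$$
We first show that, for $j\le k$ and for vectors $x_a,y_b$ in the unit balls, the matrix $D:=(U(x_a,y_b))_{a,b\le j}$ satisfies
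$$|\det D|^{1/j}\le K\mu/j. \tag{6}$$

Define $A\delta_a=x_a$ and $A'\delta_b=y_b$. For $i\le j$, let $P,P'$ be the projections given by Lemma 1. If $\|W\|_{sp}\le1$, the tensor $\sum W_{ab}\,AP\delta_a\otimes A'P'\delta_b$ has rank at most $k$ and norm at most $\Gamma(E)\Gamma(F)\,ej/i$. Applying $U$ and maximizing over $W$, we get
$$\|PDP'\|_{tr}\le\mu\,\Gamma(E)\Gamma(F)\,ej/i.$$
The matrix $D-PDP'$ has rank at most $2i-2$. Hence
$$\sigma_{3i-2}(D)\le\sigma_i(PDP')\le\mu\,\Gamma(E)\Gamma(F)\,ej/i^2.$$
Taking $i=\lceil l/3\rceil$ gives $\sigma_l(D)\le9e\,\Gamma(E)\Gamma(F)(\mu/j)(j/l)^2$ for every $l\le j$. Multiplying these inequalities and using $j^j/j!\le e^j$ yields (6).

Next, there is a closed subspace $F_1\subset F$ of codimension less than $j$ such that
$$|U(x,y)|\le\frac{K\mu}{j}\|x\|\|y\|\qquad(x\in E,\ y\in F_1). \tag{7}$$
Otherwise we could choose unit vectors $x_b,y_b$, for $b=1,\dots,j$ in turn, with $U(x_b,y_b)>K\mu/j$ and $U(x_a,y_b)=0$ for $a<b$. The resulting triangular matrix would violate (6).

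Let $L$ be the constant of (F2) for $F^*$, and choose $j=\lfloor k/L\rfloor+1$. Then $k/L<j\le k$. Apply (F2) to the annihilator of $F_1$. Since $F$ is reflexive, we obtain an operator $V$ on $F$ with
$$\|V\|\le L,\qquad\operatorname{rank}V\le k,\qquad(I-V)F\subset F_1.$$
For $T\in R_k$ we have $VT\in L\,S_k$. Together with (7), this gives
$$\langle U,T\rangle=\langle U,VT\rangle+\langle U,(I-V)T\rangle\le L\mu+\frac{K\mu}{j}(1+L)k\le C_0\,\mu,$$
where $C_0:=L+KL(1+L)$.

The set $\operatorname{co}S_k$ is symmetric and contains the open unit ball of $\nu$. Every linear form dominated by its gauge is therefore a bounded bilinear form. By the Hahn–Banach theorem, this gauge is at most $C_0$ on $R_k$. So (a) holds with any $C>C_0$.

**Second implication: (a) ⇒ (b)**

Let $\|T\|=1$ and $k=\lceil\nu(T)\rceil\le2\nu(T)$. An admissible seminorm is at most $\sqrt k$ on $\operatorname{co}S_k$. Hence (4) holds with $w=\sqrt2\,C$.

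**Reverse implication: (b) ⇒ (c)**

Inequality (4) passes to complemented subspaces. Indeed, let $u:Z\to E$ and $v:E\to Z$ satisfy $vu=\mathrm{id}$, and let $N$ be admissible on $Z\otimes F$. Then $S\mapsto N((v\otimes I)S)/\|v\|$ is admissible on $E\otimes F$. Evaluating at $(u\otimes I)T$ gives (4) on $Z\otimes F$, with constant $\|u\|\|v\|w$. The same holds for the second factor.

We therefore examine the three model spaces $Z=\ell_2^m,\ \ell_1^m,\ \ell_\infty^m$.

**Lemma 2** *If (4) holds on $\ell_2^m\otimes F$ for all $m$, with the same $w$, then $\Gamma(F)\le121\,w^2$.*

*Proof* Put $\gamma_m:=\max_{i\le m}\Gamma_i(F)$. Take $y_1,\dots,y_m$ and $y_1^*,\dots,y_m^*$ in the unit balls, and define $A\delta_b=y_b$ and $By=(y_a^*(y))_a$.

For $S:\ell_2^m\to F$, each row of $BS$ has Euclidean norm at most $\|S\|$. Since $\|M\|_{tr}\le\sqrt{\operatorname{rank}M}\,\|M\|_{Fr}$, the seminorm
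$$N(S):=\|BS\|_{tr}/\sqrt m \tag{8}$$
is admissible. Apply (4) to $T=AP$, with $P$ given by Lemma 1. As $\nu(AP)\le\nu(A)\le m$, we get
$$\|BAP\|_{tr}\le w\,m\,\gamma_m^{1/2}(em/i)^{1/4}.$$
Moreover $\sigma_{2i-1}(BA)\le\sigma_i(BAP)\le\|BAP\|_{tr}/i$. With $i=\lceil l/2\rceil$, it follows that
$$\sigma_l(BA)\le e^{1/4}\,w\,\gamma_m^{1/2}\,(2m/l)^{5/4}\qquad(1\le l\le m).$$
Multiplying these inequalities gives
$$|\det BA|^{1/m}\le e^{1/4}(2e)^{5/4}w\gamma_m^{1/2}\le11\,w\gamma_m^{1/2}.$$
The same bound holds for all smaller sizes. Thus $\gamma_m\le11w\gamma_m^{1/2}$, and $\gamma_m\le121w^2$. □

The next two lemmas need some preparation. Let $J$ be the $4\times4$ matrix of ones. For $m$ a power of $4$, let $H$ be the $m\times m$ Kronecker power of $J-2I$. Its entries are $\pm1$ and $H^TH=mI$.

If $v_1=(1,1,1,1),v_2,v_3,v_4$ are orthogonal sign vectors, then
$$J-2I=\tfrac12\big(v_1v_1^T-v_2v_2^T-v_3v_3^T-v_4v_4^T\big).$$
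Taking Kronecker powers, we obtain
$$\nu(H)\le\sqrt m\quad\text{in }\ell_\infty^m\otimes\ell_\infty^m. \tag{9}$$

In a Banach lattice, disjoint vectors may be replaced by their moduli without changing the norm of their sum. We also pad disjoint families with zeros, so that their size is a power of $4$. For $y\ge0$ and a functional $y^*\ge0$, the formula
$$y^*_{[y]}(f):=\sup_n y^*(f\wedge ny)\qquad(f\ge0)$$
defines a positive linear functional dominated by $y^*$. It agrees with $y^*$ at $y$ and vanishes on vectors disjoint from $y$. If $y_1,\dots,y_m$ are positive and disjoint, then the vectors $f\wedge ny_i$ are disjoint and their sum is at most $f$.

**Lemma 3** *Let $F$ be a Banach lattice. If (4) holds on $\ell_1^m\otimes F$ for all $m$, with the same $w$, then $F$ is an M-lattice.*

*Proof* For $S=\sum_j\delta_j\otimes s_j$ we have $\|S\|=\max_\pm\|\sum\pm s_j\|$ and $\nu(S)=\sum\|s_j\|$. Let $y_1,\dots,y_m$ be positive and disjoint, and put
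$$\varphi:=\Big\|\sum y_i\Big\|,\qquad\psi:=\sup_{\|a\|_2\le1}\Big\|\sum a_iy_i\Big\|.$$
Choose a positive unit functional $y^*$ norming $\sum y_i$, and let $y_i^*:=y^*_{[y_i]}$. Then $\sum_i|y_i^*(f)|\le\|f\|$ for all $f$. By (3), the seminorm
$$N(S):=\tfrac12\sum_{i,j}|y_i^*(s_j)|$$
is admissible.

Take $T=\sum_j\delta_j\otimes\sum_iH_{ij}y_i$. Then $N(T)=m\varphi/2$ and $\nu(T)=m\varphi$. Also $\|T\|\le m\psi$, since $\|H\varepsilon\|_2=m$ for every sign vector $\varepsilon$. Inequality (4) thus reads $\varphi\le4w^2\psi$.

Now apply this conclusion to the families $(|a_i|y_i)_i$. We obtain
$$\varphi\le16w^4\sup_{\|a\|_2\le 1,\ \|b\|_2\le1}\Big\|\sum a_ib_iy_i\Big\|\le16w^4\max_i\|y_i\|,$$
because $\sum|a_ib_i|\le1$. □

**Lemma 4** *Let $F$ be a Banach lattice. If (4) holds on $\ell_\infty^m\otimes F$ for all $m$, with the same $w$, then $F$ is an L-lattice.*

*Proof* On $\ell_\infty^m\otimes\ell_\infty^m$, the seminorm $\|S\|_{tr}/m$ is admissible, and its value at $H$ is $\sqrt m$. By (9), the constant in (4) is at least $m^{1/4}$ for this pair. So $F$ does not contain complemented $\ell_\infty^n$'s. By (F4), there are $2<q<\infty$ and $K$ such that, for disjoint families,
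$$\Big(\sum\|y_i\|^q\Big)^{1/q}\le K\Big\|\sum y_i\Big\|.$$
Let $c\le m$ be the best constant in $\sum\|y_i\|\le c\|\sum y_i\|$ for $m$ disjoint vectors. We bound $c$ independently of $m$.

Take positive disjoint $y_1,\dots,y_m$, not all zero, and put $s:=\sum\|y_i\|$ and $\varphi:=\|\sum y_i\|$. Choose positive unit functionals $z_i^*$ norming $y_i$, and define $B:F\to\ell_2^m$ by
$$Bf=\big((z_i^*)_{[y_i]}(f)\big)_i.$$
The two estimates for disjoint families, applied to the vectors $|f|\wedge ny_i$, give $\|Bf\|_1\le c\|f\|$ and $\|Bf\|_q\le K\|f\|$. With $\theta=(q-2)/(q-1)<1$, Hölder's inequality yields
$$\|B\|^2\le c^\theta K^{q(1-\theta)}. \tag{10}$$

View $S\in\ell_\infty^m\otimes F$ as an operator $\ell_1^m\to F$. Each column of $BS$ has Euclidean norm at most $\|B\|\|S\|$. Hence
$$N(S):=\frac{\|BS\|_{tr}}{\sqrt m\,\|B\|}$$
is admissible.

Define $T\delta_j=\sum_iH_{ij}y_i$. Then $\|T\|=\varphi$, and $\nu(T)\le s$ by expansion along the rows of $H$. Furthermore $BT=\operatorname{diag}(\|y_i\|)H$ has trace norm $\sqrt m\,s$. So (4) gives $s\le w^2\|B\|^2\varphi$.

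Use (10) and take the supremum over the families. We find $c\le w^2c^\theta K^{q(1-\theta)}$, that is, $c\le w^{2(q-1)}K^q$. □

We can now conclude. Suppose that one space, say $E$, contains complemented $\ell_2^n$'s. Lemma 2 shows that $F$ is a weak Hilbert space. By (F1), $F$ then contains complemented $\ell_2^n$'s, so $E$ is a weak Hilbert space too.

Otherwise both spaces are lattices, and (F4) leaves two possibilities.

- $E$ contains complemented $\ell_1^n$'s. Then $F$ is an M-lattice by Lemma 3. It contains complemented $\ell_\infty^n$'s, so $E$ is an L-lattice by Lemma 4.
- $E$ contains complemented $\ell_\infty^n$'s. The same two lemmas, in the opposite order, show that $F$ is an L-lattice and $E$ an M-lattice.

This proves (c) and the last statement of the theorem. □

**Corollary 1** *Let $\|\cdot\|_X$ and $\|\cdot\|_Y$ be norms on the finitely supported real sequences, invariant under permutations and changes of signs. Equip the $n\times n$ matrices with the norm induced from $\|\cdot\|_X$ to $\|\cdot\|_Y$. There is a constant $C$ such that $R_k\subset C\operatorname{co}S_k$ for all $n$ and $k$ if and only if both norms are equivalent to the same $\ell_p$ norm, with $p\in\{1,2,\infty\}$.*

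*Proof* Sufficiency follows from (1), from (5), and from the transpose of (5).

For necessity, let $E$ and $F$ be the completions of the finitely supported sequences for the dual norm of $\|\cdot\|_X$ and for $\|\cdot\|_Y$. Let $T\in R_k$ in $E\otimes F$. Its $n\times n$ truncation $T_n$ belongs to the set $R_k$ for matrices, and $\nu(T-T_n)<1$ for large $n$. Then $T-T_n\in\operatorname{co}S_1$, so $T\in(C+1)\operatorname{co}S_k$. Theorem 1 and (F1) give the result. □

**Remarks**

1. Weak Hilbert spaces cannot be replaced by Hilbert spaces in Theorem 1. The 2-convexified Tsirelson space is a weak Hilbert lattice containing no copy of $\ell_2$ [20], and it satisfies (a).

2. For $\ell_p$ norms with $1<p<\infty$, $p\ne2$, the failure is polynomial in the dimension. Let $1<p<2$ and $1/p+1/p'=1$. In (8), take $B=m^{-1/p'}H$, and let $T$ be the identity from $\ell_2^m$ to $\ell_p^m$. Then $N(T)=m^{1/p}$, $\|T\|=m^{1/p-1/2}$ and $\nu(T)\le m$, whence $w\ge m^{(1/p-1/2)/2}$.

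   The space $\ell_{p'}^n$ contains a Euclidean subspace of dimension of order $n^{2/p'}$ [5], complemented by Maurey's extension theorem, with constants depending only on $p$. So on $\ell_p^n$, and by transposition on $\ell_{p'}^n$, any constant in (a) satisfies
$$C\ge c_p\,n^{(1-1/p)(1/p-1/2)}$$
for some $c_p>0$. The exponent vanishes at both ends of the interval $1<p<2$.

3. When the same sign-invariant norm is used on both sides, the radius $k$ in $R_k$ cannot be lowered: a coordinate projection of rank $k$ lies in $S_k$ and has nuclear norm $k$. For two different norms a smaller radius may be appropriate. For the entrywise norm it is of order $\sqrt k$, see [6]. Theorem 1 does not address such modified relaxations.

## 3 A first application: the two hulls of the restricted rank function, up to constants

Let $\operatorname{rank}_{r,q}$ be the quasiconvex hull of $\operatorname{rank}_r$, that is, its largest minorant with convex sublevel sets. Crouzeix's construction [3] gives
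$$\operatorname{rank}_{r,q}(T)=\min\{k\mid T\in r\operatorname{co}S_k\}.$$
The convex hull $\operatorname{co}(\operatorname{rank}_r)(T)$ is the infimum of $\sum\alpha_j\operatorname{rank}T_j$ over the convex combinations $T=\sum\alpha_jT_j$ with $\|T_j\|\le r$. For any pair of spaces,
$$\operatorname{rank}_{r,q}(T)\ge\lceil\nu(T)/r\rceil,\qquad\operatorname{co}(\operatorname{rank}_r)(T)\ge\nu(T)/r.$$
We now determine when these bounds can be reversed after enlarging the ball by a fixed factor.

**Theorem 2** *Under the assumptions of Theorem 1, each of the following assertions is equivalent to (c).*

*(d) There is $C$ such that $\operatorname{rank}_{Cr,q}(T)\le\lceil\nu(T)/r\rceil$ whenever $\|T\|\le r$.*

*(e) There is $C$ such that $\operatorname{co}(\operatorname{rank}_{Cr})(T)\le C\,\nu(T)/r$ whenever $\|T\|\le r$.*

*Proof* By homogeneity we may take $r=1$. Then (d) is a restatement of (a).

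Assume (a). Let $0<t:=\|T\|\le1$ and $k:=\lceil\nu(T)/t\rceil\le2\nu(T)/t$. We have $T/t\in C\operatorname{co}S_k$. Writing $T=t(T/t)+(1-t)\,0$ gives
$$\operatorname{co}(\operatorname{rank}_C)(T)\le tk\le2\nu(T).$$
So (e) holds, with constant $\max(C,2)$.

Assume (e). Let $N$ be admissible and $\|T\|=1$. For any convex combination $T=\sum\alpha_jT_j$ with $\|T_j\|\le C$, the concavity of the square root gives
$$N(T)\le C\sum\alpha_j\sqrt{\operatorname{rank}T_j}\le C\Big(\sum\alpha_j\operatorname{rank}T_j\Big)^{1/2}.$$
Taking the infimum yields (4) with $w=C^{3/2}$. Theorem 1 completes the proof. □

Assertion (e) controls only the mean rank in a decomposition, whereas (d) controls the rank of every term. For the spaces considered here, the weaker requirement therefore implies the stronger one.

## 4 A further step: the norms for which Fazel's formula is exact

If no constant factor is allowed in (2), the $\ell_1$ and $\ell_\infty$ cases disappear. The lattice assumption is then unnecessary.

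**Theorem 3** *Let $E,F$ be normed spaces of finite dimensions at least $3$. Formula (2) holds on $E\otimes F$ if and only if $E$ and $F$ are both Euclidean.*

We rely on two classical results about a finite-dimensional normed space.

- (Kakutani [13]) If the dimension is at least $3$ and every plane is the range of a projection of norm one, then the space is Euclidean.
- (Hanner [8], Hansen and Lima [9]) Suppose that any two disjoint proper faces of the unit ball lie in opposite supporting hyperplanes. Then the space is built from copies of $\mathbb R$ by $\ell_1$-sums and $\ell_\infty$-sums.

*Proof* Sufficiency is Fazel's theorem, so assume (2). The infimum defining $\operatorname{co}(\operatorname{rank}_1)$ is attained, by Carathéodory's theorem, compactness, and lower semicontinuity of the rank. Thus every $T$ with $\|T\|\le1$ has a decomposition
$$T=\sum\alpha_jT_j,\qquad\alpha_j>0,\quad\sum\alpha_j=1,\quad\|T_j\|\le1,\quad\sum\alpha_j\operatorname{rank}T_j=\nu(T). \tag{11}$$
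If $\|U\|\le1$ and $\langle U,T\rangle=\nu(T)$, then necessarily
$$\langle U,T_j\rangle=\nu(T_j)=\operatorname{rank}T_j\quad\text{for all }j. \tag{12}$$
Projecting (11) shows that (2) is inherited by pairs of 1-complemented subspaces.

**First step: neither space contains an isometric copy of $\ell_\infty^2$**

Suppose that $F$ contains one. It is 1-complemented by the Hahn–Banach theorem, so (2) holds on $E\otimes\ell_\infty^2$. This is the space of pairs $(x,y)\in E^2$, with
$$\|(x,y)\|=\max(\|x\|,\|y\|),\qquad\nu(x,y)=\tfrac12\|x+y\|+\tfrac12\|x-y\|.$$

Let $x,y$ be relative interior points of two disjoint proper faces of the unit ball of $E$. Decompose $(x,y)$ as in (11), with terms $(x_j,y_j)$. The vectors $x_j$ and $y_j$ lie in the respective faces, so they are distinct unit vectors. Choose unit functionals $a$ and $b$ norming $x+y$ and $x-y$. By (12),
$$\tfrac12a(x_j+y_j)+\tfrac12b(x_j-y_j)=\operatorname{rank}(x_j,y_j).$$
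If this rank is $2$, both summands equal $1$. If it is $1$, then $y_j=-x_j$ and the first summand vanishes. In either case $b(x_j-y_j)=2$.

Hence $b(x)=1$ and $b(y)=-1$, and the two faces lie in opposite supporting hyperplanes. So $E$ is built from $\ell_1$-sums and $\ell_\infty$-sums. Keep three coordinates, and recall that $\ell_1^2$ and $\ell_\infty^2$ are isometric. We find in $E$ a 1-complemented copy of $\ell_1^3$ or $\ell_\infty^3$. In particular $E$ contains $\ell_\infty^2$, so the same conclusion holds for $F$.

It remains to exclude three pairs. Here $J$ is the $3\times3$ matrix of ones.

*The pair $\ell_\infty^3\otimes\ell_\infty^3$.* The matrix $J-2I$ is an extreme point of the unit ball and has rank $3$. Its nuclear norm is at most $2$, by (9) with $m=4$. This contradicts (11).

*The pair $\ell_\infty^3\otimes\ell_1^3$.* The matrix $T=(J-I)/2$, acting on $\ell_1^3$, has $\|T\|=1$ and $\nu(T)=3/2$. Its column sums equal $1$, so every $T_j$ in (11) is column-stochastic, and then has zero diagonal. Such a matrix has rank at least $2$. This contradicts (11).

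*The pair $\ell_1^3\otimes\ell_1^3$.* Here $\nu(S)=\sum|S_{il}|$ and $\|S\|=\max\sum\varepsilon_i\eta_lS_{il}$, the maximum being over signs. The six off-diagonal positions form a cycle in the bipartite graph of rows and columns. The products $\varepsilon_i\eta_l$ can be prescribed at any five of these positions, and their product over all six is $1$. Consequently
$$T=\frac14\begin{pmatrix}0&1&1\\1&0&1\\1&-1&0\end{pmatrix}$$
has $\|T\|=1$ and $\nu(T)=3/2$. Moreover, every $S$ with zero diagonal satisfies $\|S\|\ge\frac23\nu(S)$, as one sees by matching the signs of its five largest off-diagonal entries.

Apply (12) with $U=4T$. Each $T_j$ has zero diagonal, so $\operatorname{rank}T_j=\nu(T_j)\le3/2$. The mean rank is then at most $1$, which again contradicts (11).

**Second step: every plane of $E^*$ is 1-complemented**

Two unit vectors with $\|y+y'\|=\|y-y'\|=2$ would span a copy of $\ell_\infty^2$. By the first step and compactness, there is $0<\delta\le1$ such that
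$$\min(\|y+y'\|,\|y-y'\|)\le2-\delta\quad\text{for all unit vectors }y,y'\in F. \tag{13}$$

Fix planes $G\subset E^*$ and $G'\subset F^*$. Let $\Sigma$ be the set of bilinear forms of norm one in $G\otimes G'$. It is homeomorphic to the three-dimensional sphere. We regard $U\in\Sigma$ also as an operator $F\to E^*$ with range in $G$.

We claim that there are $U\in\Sigma$ and $T\in E\otimes F$ such that
$$\|T\|<1=\nu(T)=\langle U,T\rangle. \tag{14}$$
Suppose not. For $U\in\Sigma$, let $D(U)$ be the set of unit vectors $y$ with $\|Uy\|=1$. Given $y_1,y_2,y_3\in D(U)$, choose unit vectors $x_a$ with $U(x_a,y_a)=1$. The tensor $\frac13\sum x_a\otimes y_a$ satisfies the equalities in (14), so it must have norm $1$. Hence some unit functional on $F$ takes a value $\pm1$ at each $y_a$.

If the values at $y_a$ and $y_b$ agree, then $\|y_a+y_b\|=2$. If they differ, then $\|y_a-y_b\|=2$, and $\|y_a+y_b\|\le2-\delta$ by (13). Therefore the condition $\|y+y'\|=2$ is an equivalence relation on $D(U)$. It has exactly two classes, which are opposite and at distance $2$ from each other.

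These classes vary continuously with $U$. Indeed, for $U$ near $U_0$, every point of $D(U)$ is within $\delta/3$ of $D(U_0)$, by compactness. Two such points near the same class of $U_0$ satisfy $\|y+y'\|>2-\delta$, and so are equivalent. By symmetry, each class of $U$ is near exactly one class of $U_0$, and this correspondence is bijective. The pairs $(U,\text{class})$ thus form a two-sheeted covering of $\Sigma$. In this covering, a sequence of pairs converges when the forms converge and the limit points of the classes lie in the limiting class.

Take paths of unit vectors $g_t\in G$ and $g'_t\in G'$, for $0\le t\le1$, with $g_1=-g_0$ and $g_1'=-g_0'$. The two paths $g_t\otimes g_0'$ and $g_0\otimes g'_t$ in $\Sigma$ have the same endpoints. Lift them, starting from the class $\{y\in D(g_0\otimes g_0')\mid g_0'(y)=1\}$.

Along the first path, this class stays fixed. Along the second, it is defined by $g'_t(y)=1$, and it ends as the opposite class. This is impossible because $\Sigma$ is simply connected, and the claim is proved.

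Take $U,T$ as in (14), and decompose $T/\|T\|$ as in (11). Its nuclear norm exceeds $1$, so some term $S$ has rank at least $2$. By (12), $\langle U,S\rangle\ge2$.

The composition $US:E^*\to E^*$ is a contraction with range in $G$ and trace $\langle U,S\rangle$. Its restriction to the plane $G$ is a contraction with trace at least $2$. Both eigenvalues of this restriction therefore equal $1$. Since its powers are bounded, it is the identity. Thus $US$ is a projection of norm one onto $G$.

The plane $G$ was arbitrary, so $E$ is Euclidean by Kakutani's theorem. Exchanging the two factors shows that $F$ is Euclidean. □

**Remarks**

1. The restriction on the dimensions is needed, since (2) holds for operators $\ell_1^2\to\ell_1^n$. By scaling, it suffices to treat columns $x,y$ with $\|x\|_1=1\ge\|y\|_1$. Give the weight $\min(|x_i|,|y_i|)$ to the rank-one matrix with columns $\operatorname{sign}(x_i)\delta_i$ and $\operatorname{sign}(y_i)\delta_i$. The remainders $x',y'$ have disjoint supports. They are accounted for by one contraction of rank at most two, with weight $\|y'\|_1$, and one of rank at most one. The mean rank is at most $1+\|y'\|_1=\sum_i\max(|x_i|,|y_i|)$, which is the nuclear norm.

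2. Two earlier results are close in spirit to Theorem 3. Navarro [18] characterized finite-dimensional Euclidean spaces by the property that all extreme contractions are isometries. Aubrun, Lami, Palazuelos, Szarek and Winter [1] proved that $\|\cdot\|$ and $\nu$ never coincide when both dimensions are at least two.

3. Two questions are left open. We do not classify the pairs satisfying (a) outside the assumptions of Theorem 1. Nor do we determine the norms for which (1) is an exact equality for every $k$, since Theorem 3 concerns only (2).
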